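# The Smoothed Complexity of Thoai's Outer Approximation Method with Most Violated Cuts: Two Factors versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thoai's method minimizes a product of $q$ nonnegative convex functions by outer approximation in $\mathbb R^q$. Its cuts depend on how the feasible set is written down. We ask whether a bad description can slow the method down in a way that survives perturbation of the constant terms of the factors. All subproblems are assumed to be solved to optimality.

For $q=2$ this is impossible. Normalize the initial square to side 1 and add to one factor a nonnegative random number with density at most $\phi$. The expected number of cuts until the constraint violation is at most $\varepsilon$ is then $O(\phi\log^7(1/\varepsilon))$, with an absolute constant. Rational linear problems of length $L$ are solved exactly with $O(\phi L^7)$ expected cuts, and the exponent of $\phi$ is optimal.

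For each fixed $q\ge3$ there are linear problems of length polynomial in $h$ that require $2^{(q-2)h}$ cuts for every vector of constant terms in $[1,2]^q$, although the set being approximated is a translated orthant.

**Key words.** Multiplicative programming, outer approximation, Benders cuts, smoothed analysis, redundant constraints.

## 1. Introduction

We study the method of Thoai (1991) for minimizing a product of $q$ nonnegative convex functions over a compact convex set. The method encloses the relevant values of the factors in a polytope in $\mathbb R^q$ and repeatedly cuts off the best vertex. For two factors, Thoai observed few iterations and polytopes with very few vertices. He proposed the same method for more factors.

The problem is NP-hard already for two affine factors over a polytope (Matsui (1996)). The approximation schemes of Kern and Woeginger (2007) and Mittal and Schulz (2013) take time polynomial in $1/\varepsilon$. The packing bound of Pirani (2026) for a related cutting plane method is also a power of $1/\varepsilon$. The closest earlier work is the smoothed analysis, in the sense of Spielman and Teng (2004), by Kelner and Nikolova (2007). They randomly rotate a quasi-concave objective of low rank and count the vertices of the projected feasible set. Their polynomial bound concerns integral polytopes with polynomially bounded coordinates.

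Such vertex counts cannot explain Thoai's observations. His cuts come from a subproblem that relaxes all constraints by the same amount (for this normalization in Benders decomposition, see Fischetti *et al.* (2010)). A redundant constraint can therefore hide an essential one, and a cut may pass far from the set being approximated. We ask whether this can do damage that survives a perturbation of the constant terms of the factors. With subproblems solved to optimality, the answer is as follows.

(a) For two factors, perturbing one constant makes the expected number of cuts polynomial in $\log(1/\varepsilon)$ and linear in the density bound. No Slater constant, Hoffman constant or integrality assumption is involved, and the number of variables and constraints plays no role. The linear dependence on the density is optimal.

(b) For three or more factors, redundant constraints can force exponentially many cuts and facets for all constant terms in a unit cube, however ties are broken.

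To our knowledge, (a) is the first polynomial bound for this method. We count cuts, not pivots, and we do not claim that our exponent of $\log(1/\varepsilon)$ is sharp.

Section 2 states the algorithm. Section 3 describes the geometry of its cuts in the plane, and Section 4 derives the upper bound. Section 5 constructs slow instances and treats the dependence on the density. Section 6 proves (b).

## 2. The Basic Algorithm

Consider

$$(MP)\qquad \min\{f_1(x)\cdots f_q(x):x\in X\},\qquad X=\{x\ge0: g_j(x)\le0\ \text{for all } j\}.$$

The finitely many functions $f_i,g_j$ are convex on $\mathbb R^n$, the set $X$ is nonempty and compact, and $f_i\ge0$ on $X$. The master problem is to minimize $F(y)=y_1\cdots y_q$ over

$$D=\{y: f(x)\le y \text{ for some } x\in X\}.$$

Let $e$ be the vector of ones, and put

$$t(y)=\min\{t\ge0:\ g(x)\le te,\ f(x)-y\le te\ \text{ for some } x\ge0\}.\tag{2.1}$$

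This function vanishes exactly on $D$. It is convex, nonincreasing and 1-Lipschitz in the maximum norm. Hence its subgradients have the form $-\lambda$ with $\lambda\ge0$ and $e^T\lambda\le1$.

ALGORITHM 1.

*Initialization.* Choose $\varepsilon\ge0$ and a cube $S^0=[0,\gamma]^q$ containing an optimal solution of the master problem. In particular $\gamma e\in D$.

*Iteration k.* Choose a vertex $y^k$ of $S^k$ minimizing $F$ over $S^k$, and compute $t_k=t(y^k)$.

*k.1.* If $t_k\le\gamma\varepsilon$, stop.

*k.2.* Otherwise choose $-\lambda^k\in\partial t(y^k)$ and set
$$l_k(y)=t_k-(\lambda^k)^T(y-y^k),\qquad S^{k+1}=S^k\cap\{y:l_k(y)\le0\}.$$

In the linear case write the constraints of (2.1) as $By+Ax-b\le te$. By duality,

$$t(y)=\max\{\pi^T(By-b):\pi\in Q\},\qquad Q=\{\pi\ge0:A^T\pi\ge0,\ e^T\pi\le1\}.$$

Here we take $l_k(y)=\pi^T(By-b)$ for an optimal vertex $\pi$ of $Q$. This is Thoai's Algorithm 2 with the subproblems solved to optimality, as in his Example 1. We do not treat his option of stopping a subproblem early, or the additional linearization in his Algorithm 3.

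Let $N$ denote the number of cuts. All our bounds hold for arbitrary choices among ties.

## 3. The Cuts for Two Factors

In this section and the next, $q=2$ and $0<\varepsilon\le1/2$. We put $\Lambda=\log_2(2/\varepsilon)$, and all constants in $O(\cdot)$ are absolute.

We replace $f_1$ by $f_1+\xi$, where $\xi\ge0$ has density at most $\phi/\gamma$. The fixed square $S^0$ is assumed to be admissible for all values of $\xi$, which forces $\phi\ge1$. The perturbation replaces $t(y)$ by $t(y_1-\xi,y_2)$. After rescaling we may take $\gamma=1$.

An *iterate* is a point $y^k$ at which a cut is made, so that $\varepsilon<t_k\le1$. We write $p\prec p'$ if $p$ precedes $p'$ in the same run. In that case $F(p)\le F(p')$, and $p'$ satisfies the cut made at $p$.

The first proposition uses the standard argument for the discrete Newton method (Radzik (1992)).

PROPOSITION 1. *In any run,* (a) *each line contains $O(\Lambda)$ iterates, and* (b) *only $O(\Lambda)$ iterates have $\min\{\lambda_1,\lambda_2\}<\varepsilon/4$.*

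*Proof.* (a) In terms of arc length $x$ on the line, a cut is $t_k-a_k(x-x_k)$ with $|a_k|\le1$. Except at the last iterate on the line, $|a_k|\ge\varepsilon/2$. If $j<k$ and $a_j,a_k>0$, then $x_k-x_j\ge t_j/a_j$. The inequality $l_k(y^j)\le t_j$ now gives
$$t_k/t_j+a_k/a_j\le1.$$
Thus $t_ka_k\le t_ja_j/4$, which allows only $O(\Lambda)$ steps. Negative slopes are treated alike.

(b) If $\lambda_1^k<\varepsilon/4$, the term $\lambda_1^k(y_1-y_1^k)$ has modulus at most $t_k/4$ on $S^0$. Hence $l_k(e)\le0$ gives $\lambda_2^k\ge3\varepsilon/4$. For two such iterates, the argument of (a) gives $t_k/t_j+\lambda_2^k/\lambda_2^j\le4/3$. So $t_k\lambda_2^k\le\frac49t_j\lambda_2^j$. The other case is symmetric. □

We *discard* the iterates in (b) and those on the boundary of $S^0$. Write a remaining iterate as $p=(v,u)$, with violation $t$, and define

$$m=\frac{\lambda_2}{\lambda_1},\qquad r=\frac t{\lambda_1},\qquad s=\frac v{mu}-1,\qquad \omega=\ln\frac um .$$

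Then $\varepsilon/4\le m\le4/\varepsilon$ and $\varepsilon\le r\le4/\varepsilon$. The cut at $p$ reads

$$y_1\ge\ell_p(y_2):=v+r-m(y_2-u).$$

The number $s$ vanishes when the cut is parallel to the level curve of $F$ at $p$. The data of other iterates carry primes or subscripts.

Let $p,p'$ come from runs with perturbations $\xi,\xi'$, possibly the same run. Since a cut is a minorant of the function $t$,

$$(\ell_p(u')-\xi)-(v'-\xi')\le r\,t'/t.\tag{3.1}$$

The *class* of $p$ is the pair $(\lfloor\log_{4/3}t\rfloor,\lfloor\log_{4/3}r\rfloor)$. There are $O(\Lambda^2)$ classes. Each has a number $R$ with $R\le r<4R/3$ for all its members. For $p,p'$ in one class put

$$J(p,p')=(v'-\xi')-(v-\xi)+m(u'-u).$$

The left side of (3.1) equals $r-J(p,p')$. Therefore

$$J(p,p')\ge-R/2,\qquad J(p,p')+J(p',p)=(m-m')(u'-u).\tag{3.2}$$

PROPOSITION 2. *Let $p\ne p'$ belong to the same class and the same run. Then*

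$$(m-m')(u'-u)\ge R/2,\qquad |J(p,p')|\le2|m-m'|\,|u-u'|.\tag{3.3}$$

*If moreover $d:=|\omega-\omega'|\le1/100$, then*

$$r\le3dm|u'-u|,\qquad r\le d^2mu,\tag{3.4}$$

$$F(p')-F(p)=mu(u'-u)(s+\vartheta)\quad\text{with }|\vartheta|\le3d.\tag{3.5}$$

*Proof.* If $p\prec p'$, then $J(p,p')\ge r\ge R$. Together with (3.2) this gives (3.3), in either order of the two iterates.

Hence $d=d_1+d_2$, where $d_1=|\ln(u'/u)|$ and $d_2=|\ln(m'/m)|$. For $d\le1/100$ we have $|u'-u|\le1.01d_1u$ and $|m'-m|\le1.01d_2m$. Now (3.4) follows from $r\le\frac83|m-m'||u-u'|$ and $d_1d_2\le d^2/4$. Finally, (3.5) follows from (3.3) and
$$F(p')-F(p)=(u'-u)(v-mu)-m(u'-u)^2+u'J(p,p').\qquad\square$$

By (3.3), the $u$-coordinates within a class of one run differ by at least $\varepsilon^2/16$. We also discard the iterates with $u<\varepsilon^2/16$, at most one per class. In total $O(\Lambda^2)$ iterates are discarded, and for the others $\omega$ lies in a fixed interval of length $O(\Lambda)$.

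Different runs can be compared through $\omega$, which plays the role of the parameter of Minty (1962) for a monotone relation.

PROPOSITION 3. *Let $p,p'$ belong to the same class, in runs with perturbations $\xi,\xi'$. Suppose that $\delta\le1/50$, $|\omega-\omega'|\le\delta$, $r\le\delta^2mu$ and $r'\le\delta^2m'u'$. Then $|\ln(u'/u)|$ and $|\ln(m'/m)|$ are at most $2\delta$, and*

$$\xi-\xi'=v-v'+O(\delta mu),\tag{3.6}$$

$$(\ell_p(x)-\xi)-(\ell_{p'}(x)-\xi')=O\big(\delta m(\delta u+|x-u|)\big)\quad\text{for all }x.\tag{3.7}$$

*Proof.* The first assertion is clear if $(m-m')(u'-u)\ge0$. Otherwise we may assume $u'>u$ and $m'>m$. The two logarithms are then positive and differ by at most $\delta$. By (3.2), their product is at most $R/(mu)\le\delta^2$. So both are at most $2\delta$.

Now (3.2) gives $J(p,p')=O(\delta^2mu)$, which implies (3.6). The left side of (3.7) equals $r-r'-J(p,p')+(m'-m)(x-u')$. □

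Within one run, order each class by $u$, or equivalently by $\omega$. Put $\hat s=\min\{|s|,1\}$. Call $p$ *regular* if it has two neighbours in its class and both satisfy $|\omega'-\omega|\le\hat s/100$. Call the other undiscarded iterates *exceptional*.

For regular $p$, let $p^+$ be the neighbour in the direction $\operatorname{sgn}s$, and let $p^-$ be the other neighbour. By (3.5),
$$p^-\prec p\prec p^+.$$
A *block* is a maximal set of consecutive regular members of a class. It follows that $s$ has constant sign on a block, and that the algorithm visits the block in the direction of this sign.

Let $z$ be regular and put $\kappa=-\operatorname{sgn}s_z$. Since $z$ minimizes $F$ on the current polygon and is interior to $S^0$, the gradient $(u_z,v_z)$ is a nonnegative combination of the vectors $\lambda$ of earlier cuts through $z$. One of these cuts satisfies $\kappa(\lambda_1v_z-\lambda_2u_z)\ge0$. Fix such a cut, and call the iterate $p$ at which it was made the *parent* of $z$.

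If $p$ is regular too, we call $(p,z)$ a *pair* and $z$ its *child*. The pair is *near* if $ss_z<0$ and *far* if $ss_z>0$. Symbols without subscripts refer to $p$. The choice of the parent gives

$$\alpha:=\kappa(m_z-m)=\frac{|v_z-mu_z|}{u_z}+|s_z|m_z>0.\tag{3.8}$$

PROPOSITION 4. *Let $(p,z)$ be a pair and let $d=|\omega_{p^+}-\omega|$.*

(a) *We have $z^-\preceq p\prec z$.*

(b) *If the pair is near, then $|u_z-u|\le3|u_{p^+}-u|$.*

(c) *If the pair is far, then, with $U=\max\{u,u_z\}$,*
$$|mu_z-v|\le3dmu,\qquad \alpha\ge0.4\,m\hat s,\qquad |u_z-u|\le2\hat sU,\qquad mU\le2.$$

*Proof.* (a) The difference $u_{z^-}-u_z$ has sign $\kappa$. By (3.3),
$$v_{z^-}-\ell_p(u_{z^-})=J(z,z^-)-\alpha|u_{z^-}-u_z|\le(2|m_{z^-}-m_z|-\alpha)\,|u_{z^-}-u_z|.$$
This is negative by (3.8) and the regularity of $z$. So $z^-$ violates the cut at $p$ and cannot come after $p$.

For (b) and (c), put
$$\sigma=\operatorname{sgn}s,\quad \chi=\sigma\frac{u_z-u}u,\quad h=\frac{|u_{p^+}-u|}u,\quad \rho=\frac r{mu},\quad \bar s=|s|+\sigma\rho .$$
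We have $d\le\hat s/100$, $h\le1.01d$ and $\rho\le\min\{3dh,d^2\}$. In particular $\rho\le h\bar s$. Substituting $v_z=\ell_p(u_z)$ gives

$$F(z)-F(p)=mu^2\big(\rho+\chi(\bar s-\chi)\big),\qquad v_z-mu_z=\sigma mu(\bar s-2\chi).\tag{3.9}$$

Since $F(z)\ge F(p)$, we obtain $-h\le\chi\le\bar s+h$.

The function $\ell_{p^+}-\ell_p$ is positive at $u_{p^+}$, because $p\prec p^+$. By (3.3) it increases in the direction $\sigma$. So if $\chi\ge h$, then $z$ violates the cut at $p^+$, and $F(z)\le F(p^+)$. By (3.5) and (3.9),

$$\chi\ge h\quad\Longrightarrow\quad \chi(\bar s-\chi)\le h(|s|+3d)\le1.04\,h\bar s.\tag{3.10}$$

For a near pair $\kappa=\sigma$, so (3.9) and the choice of the parent give $\chi\le\bar s/2$. Then (3.10) gives $\chi\le2.08h$, proving (b).

For a far pair we get $\chi\ge\bar s/2\ge h$ instead. Then (3.10) gives $\bar s-\chi\le2.08h$, so $\big|\chi-|s|\big|\le3d$. This is the first inequality of (c). It implies $0.97|s|\le\chi\le1.03|s|$, and hence the third. By (3.8) and (3.9),
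$$\alpha\ge\frac{0.9\,m|s|}{1+1.03|s|}\ge0.4\,m\hat s.$$
If $s>0$, then $mU=mu_z\le1.03v\le2$. If $s<0$, then $U=u$ and $1\ge v_z\ge mu+v-mu_z\ge0.97mu$. □

## 4. The Expected Number of Cuts for Two Factors

We attach *labels* to iterates and pairs. A label consists of a tag from a finite set, a power of two $\delta\in[\varepsilon^2/16,1/50]$, and the interval $[i\delta,(i+1)\delta)$, $i\in\mathbb Z$, containing $\omega$.

Suppose that any two values of $\xi$ for which a given label can occur differ by $O(\delta)$. Then this label occurs with probability $O(\phi\delta)$. There are $O(\Lambda)$ values of $\delta$, each with $O(\Lambda/\delta)$ intervals. Hence

$$\text{the expected number of labels that occur is } O(\phi\Lambda^2)\text{ per tag}.\tag{4.1}$$

This argument bounds the count by a step function of $\xi$ that does not depend on the choices among ties. Confining a random coefficient to a short interval is a standard device; see Beier and Vöcking (2006).

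PROPOSITION 5. *The expected number of exceptional iterates is $O(\phi\Lambda^4)$. The same bound holds for the number of blocks.*

*Proof.* Let $d$ be the larger of the $\omega$-distances from $p$ to its neighbours. Each class has $O(\Lambda)$ members that lack a neighbour or have $d>1/200$.

Any other exceptional iterate has $|s|<100d\le1/2$, and so $mu\le2$. Label it with its class as tag and with $\delta/2<d\le\delta$. A label occurs $O(1)$ times in a run, because the gaps between neighbours are disjoint.

By (3.4), Proposition 3 applies to any two iterates with the same label. Since $v=mu(1+s)$ and $s,s'=O(\delta)$, equation (3.6) gives $\xi-\xi'=O(\delta)$. Now apply (4.1). Finally, each block is followed in its class by an exceptional iterate. □

PROPOSITION 6. *A run with $n_B$ blocks has $O(\Lambda^3n_B)$ near pairs.*

*Proof.* Fix the class of $p$, the class of $z$, the sign of $s$, and a power of two $H$ with $H\le|u_{p^+}-u|<2H$. Let the two classes contain $n_1$ and $n_2$ blocks. All pairs of this type satisfy $|u_z-u|\le6H$.

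Take two of them with $|u_z-u_{z'}|>12H$. Their parents are ordered on the $u$-axis in the same way as their children. We claim that the parents or the children lie in different blocks. Otherwise, name the pairs so that $p\prec p'$. The two blocks are visited in opposite directions, so Proposition 4(a) gives the contradiction
$$z'\preceq z^-\preceq p\prec p'\prec z'.$$

Cover the values $u_z$ from the left by disjoint closed intervals of length $12H$, each starting at the first uncovered value. From one starting pair to the next, at least one of the two blocks advances and neither moves back. So there are at most $n_1+n_2$ intervals. The intervals are disjoint, and so are the $u$-ranges of the blocks of a class. Hence only $O(n_1+n_2)$ combinations of an interval and a child's block occur.

Each interval involves $O(1)$ parents, since parents of this type are at least $H$ apart. By Proposition 4(a), a parent has at most one child in each block. So there are $O(n_1+n_2)$ pairs of this type. Summing over both classes, the sign, and the $O(\Lambda)$ values of $H$ proves the bound. □

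PROPOSITION 7. *The expected number of far pairs is $O(\phi\Lambda^6)$.*

*Proof.* With the notation of Proposition 4(c), put $\nu=r_z/(\alpha U)$. By (3.4) and (3.8), $\nu\le10^{-4}\hat s_z$. Also $\alpha\ge m\hat s_z/2$: this follows from (3.8) if $m_z\ge m/2$, and from $\alpha=|m_z-m|$ otherwise.

Choose the power of two $\delta$ with $\delta/2<\max\{d,\nu\}\le\delta$. These estimates and Proposition 4(c) give
$$\delta\le1/50,\qquad \alpha\ge20m\delta.$$
The tag of the pair consists of the class of $p$, the sign of $s$, and $\lfloor\log_{4/3}t_z\rfloor$. There are $O(\Lambda^3)$ tags. The interval in the label is that of the parent.

Let $(p,z)$ and $(p',z')$ have the same label, in runs with perturbations $\xi,\xi'$. Put
$$\zeta=\kappa(u_z-u_{z'}),\qquad \tilde\alpha=\kappa(m_z-m'),\qquad \Delta=(\ell_p(u_z)-\xi)-(\ell_{p'}(u_z)-\xi').$$
Propositions 3 and 4(c) give $\alpha/2\le\tilde\alpha\le3\alpha/2$ and $\Delta=O(\delta\alpha U)$. Since each child lies on the line of its parent,

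$$(\ell_z(u_{z'})-\xi)-(v_{z'}-\xi')=r_z+\Delta+\tilde\alpha\zeta.\tag{4.2}$$

By (3.1), the left side is at most $4r_z/3$. Therefore

$$\zeta\le\frac2\alpha\Big(\frac{r_z}3+|\Delta|\Big).\tag{4.3}$$

Exchanging the pairs if necessary, assume $\zeta\ge0$. Then $|u_z-u_{z'}|=O(\delta U)$. By (3.6) and Proposition 4(c),
$$\xi-\xi'=mu_z-m'u_{z'}+O(\delta mu)=O(\delta mU)=O(\delta).$$
So (4.1) applies. It remains to show that a label occurs $O(\Lambda)$ times in one run.

The pairs with $d>\delta/2$ have $O(1)$ different parents, again because gaps are disjoint. Each parent has $O(\Lambda)$ children by Proposition 1(a).

For the pairs with $\nu>\delta/2$, split the interval of the label into pieces of length $c\delta$, where $c>0$ is a small absolute constant. Take two pairs whose parents lie in the same piece. If $p=p'$, then $\Delta=0$. Otherwise (3.4) allows us to apply Proposition 3 with $c\delta$ in place of $\delta$, and $\Delta=O(c\delta\alpha U)$. For small $c$ we thus have $|\Delta|\le r_z/2$, and likewise with the pairs exchanged.

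Suppose $z\prec z'$. Then (4.2) is nonpositive, so $-\zeta\ge\nu U/3$. Applying (4.3) with the pairs exchanged, we get
$$\delta U/6\le|u_z-u_{z'}|\le2\delta U'.$$
The upper bound and Proposition 3 show that $U$ and $U'$ agree within a factor 2. The two bounds therefore allow only $O(1)$ pairs in each piece. □

THEOREM 1. *Let $q=2$, and add to $f_1$ a random number $\xi\ge0$ with density at most $\phi/\gamma$, where $S^0=[0,\gamma]^2$ is admissible for all values of $\xi$.*

(a) *For $0<\varepsilon\le1/2$, Algorithm 1 satisfies $\mathbb EN=O(\phi\log^7(1/\varepsilon))$.*

(b) *If the unperturbed problem is linear, and its data and $\gamma$ are rational with total binary length $L$, then for $\varepsilon=0$ the algorithm finds an exact optimum with $\mathbb EN=O(\phi L^7)$.*

*The implied constants are absolute.*

*Proof.* (a) The discarded and exceptional iterates number $O(\phi\Lambda^4)$ in expectation. Each is the parent of $O(\Lambda)$ iterates, by Proposition 1(a). Every other iterate is the child in a near or a far pair. Propositions 5–7 give the bound.

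(b) All possible cuts have coefficients of length $O(L)$, with constant terms affine in $\xi$. Since $y^k$ is a vertex, every possible $t_k/\gamma$ has the form $a_0+a_1\xi/\gamma$, with rationals $a_0,a_1$ of length $O(L)$. There are $2^{O(L)}$ such expressions.

Take $\varepsilon=2^{-cL}$ with $c$ large. The probability that one of these expressions lies in $(0,\varepsilon]$ is at most $\phi\varepsilon2^{O(L)}$. Outside this event, the exact run is also a run with tolerance $\varepsilon$. In all cases $N\le2^{O(L)}$, because no vertex of $Q$ supplies two cuts. For large $c$ the event contributes at most $\phi$ to $\mathbb EN$, and (a) completes the proof. □

## 5. Redundant Descriptions of a Cube

From now on $q\ge2$ is fixed, constants may depend on $q$, and Algorithm 1 is run with $\gamma=8$ and $\varepsilon=0$. Let $G(x)=(x_1\cdots x_q)^{1/q}$, and let $\eta\le1/16$ be a power of two.

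We need a bounded rational linear system $(C)$ in nonnegative variables $(x,\tau,w)$. It should have length polynomial in $\log(1/\eta)$, include $x\le8e$, and have two properties:

(i) every $x\in[0,8]^q$ extends to a solution with $\tau=G(x)$;

(ii) every solution satisfies $\tau\le G(x)+\eta$.

We use the following result of Ben-Tal and Nemirovski (2001), in the rational form of Kocuk (2021, Propositions 3 and 4). For $0<\delta<1/4$ there is a linear system with $O(\log(1/\delta))$ variables and rows, and integer coefficients of modulus $O(1/\delta)$, whose projection lies between the cones $\|(a_1,a_2)\|\le a_3$ and $\|(a_1,a_2)\|\le(1+\delta)a_3$. Its auxiliary variables are nonnegative, and bounded when $a_3$ is.

Take a complete binary tree with $2^d\ge q$ leaves. The leaves carry $x_1,\dots,x_q$ and copies of $\tau$, the root carries $\tau$, and the other nodes carry new variables. Restrict all these variables to $[0,8]$. For a node $c$ with children $a,a'$, impose the above approximation of $\|(2c,a-a')\|\le a+a'$. Property (i) is then clear. Each node satisfies $c^2\le aa'+O(\delta)$, so
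$$\tau^{2^d}\le G(x)^q\tau^{2^d-q}+O(\delta).$$
This gives (ii) when $\delta$ is a small multiple of $\eta^{2^d}$.

By the error bound of Hoffman (1952), a point that violates the rows of $(C)$ by at most $W$ lies within distance $C_HW$ of a solution. Here $C_H$ is bounded in terms of subdeterminants, so $\log C_H$ is polynomial in the length of $(C)$. Since $G$ is Hölder continuous, there is a power of two $W$, of polynomial length, such that:

(iii) if $(x,\tau,w)\ge0$ violates each row of $(C)$ by at most $W$, and $x\le\bar x+We$ with $\bar x\in[0,8]^q$, then $\tau\le G(\bar x)+2\eta$.

Given $2\ge\theta_1>\dots>\theta_K\ge1$, put $W_i=W\eta^{K-i}$. For $\beta\in[0,2]^q$ consider

$$(P_\beta)\qquad\begin{array}{ll}\min&\prod_{j=1}^q(x_j+\beta_j)\\[2pt] \text{s.t.}&(x,\tau,w)\ge0\text{ satisfies }(C),\\ &W_i(\theta_i-\tau)\le0,\quad i=1,\dots,K,\\ &W_0(4-x_j)\le0,\quad j=1,\dots,q.\end{array}$$

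The feasible vectors $x$ form the cube $[4,8]^q$, so $D=\beta+4e+\mathbb R^q_+$. We describe cuts and polytopes in the coordinates $x=y-\beta$, and write $x^k=y^k-\beta$.

PROPOSITION 8. *Each cut made on $(P_\beta)$ has a level $i\in\{0,\dots,K\}$ with the following properties.*

(a) *If $i\ge1$, the cut is satisfied by all $x\in[0,8]^q$ with $G(x)\ge\theta_i$.*

(b) *If $i<K$, then $x^k>0$ and $G(x^k)\ge\theta_{i+1}-6\eta$.*

(c) *If $1\le i<K$, the cut reads $a(x)\ge\theta_i$, where $a$ is affine, $a\ge G$ on $[0,8]^q$, and $a(x^k)\le G(x^k)+2\eta$.*

*Proof.* Let $\pi$ be the vertex of $Q$ that supplies the cut. Assign level 0 if a row $W_0(4-x_j)\le0$ has a positive multiplier.

At most one of the rows $W_i(\theta_i-\tau)\le0$ has a positive multiplier. Otherwise weight could be moved between two of them, in both directions, without changing $A^T\pi$. This is impossible, because $\pi$ spans an extreme ray of $\{\pi\ge0:A^T\pi\ge0\}$. If level 0 has not been assigned, let the level be the index of this row, or $K$ if there is no such row.

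For every nonnegative vector $\mathbf x$ of variables, $l_k(y)\le\pi^T(By+A\mathbf x-b)$. Take $y=x+\beta$ and the extension of $x$ in (i). For a cut of level $i\ge1$ this gives

$$l_k(x+\beta)\le\pi_iW_i(\theta_i-G(x))\quad\text{on }[0,8]^q,\tag{5.1}$$

which proves (a).

Let $(x,\tau,w,t_k)$ solve (2.1) at $y^k$, and let $i<K$. Complementary slackness gives $t_k\le4W_i\le W$. Row $i+1$ then gives $\tau\ge\theta_{i+1}-4\eta$. Apply (iii) with $\bar x$ the positive part of $x^k$. We obtain
$$G(\bar x)\ge\tau-2\eta\ge\theta_{i+1}-6\eta>0.$$
Hence $\bar x=x^k$, which proves (b).

For (c), put $a(x)=\theta_i-l_k(x+\beta)/(\pi_iW_i)$. Then $a\ge G$ by (5.1). Since $l_k(y^k)=t_k=W_i(\theta_i-\tau)>0$ and $\pi_i\le1$, we have $a(x^k)\le\tau\le G(x^k)+2\eta$. □

THEOREM 2. *For every $K\ge1$ there is a problem $(P_\beta)$ with $q=2$, whose constraints have length polynomial in $K$, such that $N\ge2^{K-4}$ for every $\beta=(\xi,0)$ with $0\le\xi\le2^{-K-3}$.*

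*Proof.* Take $\theta_i=1+4^{1-i}$ and $\eta=4^{-K-2}$. The points $x(u)=(1/u,u)$, $1\le u\le2$, have objective value $1+\xi u$. The optimum is at least 16, so all these points must be cut off.

Suppose that a cut of level $i\ge1$ is violated by $x(u)$ and by a point $x'\in[0,8]^2$ with $G(x')\ge1$ and $u':=x'_2\le2$. Then it is violated by their midpoint. By Proposition 8(a),
$$1+\frac{(u-u')^2}{16}\le\frac{(u+u')^2}{4uu'}\le G\Big(\frac{x(u)+x'}2\Big)^2<\theta_i^2\le1+12\cdot4^{-i}.$$
Hence

$$|u-u'|<14\cdot2^{-i}.\tag{5.2}$$

Let cut $k$ be the first to remove $x(u)$, and suppose its level is $i<K$. Then $G(x^k)^2+\xi x_2^k\le1+\xi u$, while Proposition 8(b) gives $G(x^k)^2\ge1+4^{-i}$. Thus
$$4^{-i}\le\xi(u-x_2^k).$$
This is impossible for $i=0$. For $i\ge1$, inequality (5.2) with $x'=x^k$ gives $\xi>2^{-i}/14>2^{-K-3}$, again a contradiction.

So every $x(u)$ is removed by a cut of level $K$. By (5.2), at least $2^K/14$ such cuts are needed. □

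If $\xi$ is uniform on $[0,2^{-K-3}]$, then $\phi=2^{K+6}$ and $N\ge\phi/1024$, while $L$ is polynomial in $\log\phi$. The bound of Theorem 1(b) therefore cannot be replaced by $\phi^{1-c}L^{O(1)}$ for any $c>0$. The case $\xi=0$ shows that some perturbation is necessary.

## 6. More than Two Factors

Classical slow examples for Kelley's method force the cuts to cover a sphere (see Nesterov (2004), Section 3.3.2). There the degeneracy is part of the data, and the example relies on choices among ties. In our instances the algorithm creates the degeneracy itself. It first locates the optimum of a relaxation. It then makes a cut, adapted to $\beta$, on which an entire sphere is almost optimal.

THEOREM 3. *Fix $q\ge3$. For every integer $h\ge1$ there is a problem $(P_\beta)$, whose constraints have length polynomial in $h$, with the following property. For every $\beta\in[1,2]^q$, every run of Algorithm 1 reaches a polytope $S^k$ in which at least $2^{(q-2)h}$ facets come from cuts, while $F(y^k)$ is still less than a quarter of the optimum.*

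*Proof.* Take $K=2$, $\theta_1=1+\rho^2$, $\theta_2=1$ and $\eta=\rho^8$. Here $\rho=4^{-h-h_0}$, with $h_0$ a large integer depending only on $q$.

Let $b=G(\beta)\in[1,2]$, and replace each coordinate $x_j$ by $bx_j/\beta_j$. This preserves $G$, and the $q$th root of the objective becomes
$$\Phi(x)=G(x+be).$$
The images of $[0,8]^q$ and $S^0$ are uniformly bounded and contain $[0,3]^q$. All estimates below are uniform in $\beta$.

The geometric mean is superadditive, so $\Phi\ge G+b$. For $x>0$, equality holds only at multiples of $e$. In particular, the optimal value of $\Phi$ is at least $4+b$.

Put $M(x)=e^Tx/q$ and $V(x)=\|x-M(x)e\|^2/(2q)$. Taylor expansion at $e$ gives

$$G=M-V+O(\|x-e\|^3),\qquad \Phi=b+M-\frac V{1+b}+O(\|x-e\|^3).\tag{6.1}$$

For positive $x\in S^0$ and small $\mu>0$ we claim that

$$G(x)\ge1-\mu,\quad\Phi(x)\le1+b+\mu\quad\Longrightarrow\quad\|x-e\|=O(\sqrt\mu).\tag{6.2}$$

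Indeed, compactness and the equality case force $x\to e$ as $\mu\to0$. The hypotheses give $\Phi-G-b\le2\mu$ and $|G-1|\le\mu$. By (6.1), both $V$ and $|M-1|$ are then $O(\mu+\|x-e\|^3)$. Since $\|x-e\|^2=2qV+q(M-1)^2$, the claim follows.

*The first cut of level below 2.* Cuts of level 2 keep the point $e$, and $\Phi(e)=1+b$ is below the optimum. So there is a first iteration $j$ whose cut has a smaller level. There $\Phi(x^j)\le1+b$, and hence $G(x^j)\le1$. By Proposition 8(b), the level is 1 and $G(x^j)\ge1-6\eta$. By (6.2), $\|x^j-e\|=O(\rho^4)$.

Let $a$ be the affine function of Proposition 8(c). The function $a-G$ is nonnegative, is at most $2\eta$ at $x^j$, and has bounded second derivatives near $e$. So its gradient at $x^j$ is $O(\sqrt\eta)$. Since $M$ is the linearization of $G$ at $e$, cut $j$ has the form

$$M(x)+O(\rho^4)\ge1+\rho^2\quad\text{on }S^0.\tag{6.3}$$

*The second cut of level below 2.* The point $2e$ survives all cuts of levels 1 and 2, and its value is below the optimum. So there is a second iteration $k$ whose cut has level below 2.

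Consider the hyperplane $\Pi=\{x:M(x)=1+\rho^2+\rho^3\}$. At its points with $V\le2\rho^2$, equation (6.1) gives

$$G=1+\rho^2-V+O(\rho^3),\qquad\Phi=1+b+\rho^2-\frac V{1+b}+O(\rho^3).\tag{6.4}$$

Let $C_0$ be a large constant, and take $h_0$ so large that $C_0\rho$ is small. The points of $\Pi$ with $V\le\rho^2-C_0\rho^3$ satisfy $G\ge1$ and (6.3). Hence they belong to $S^k$.

It follows that $\Phi(x^k)\le1+b+2\rho^2$. Also $G(x^k)\ge1-6\eta$ by Proposition 8(b), so (6.2) gives $\|x^k-e\|=O(\rho)$. Now (6.1) and (6.3) yield
$$\Phi(x^k)=b+\frac{bM(x^k)+G(x^k)}{1+b}+O(\rho^3)\ge1+b+\frac{b\rho^2}{1+b}-O(\rho^3).$$
By (6.4), the points of $\Pi$ with $V=\rho^2+C_0\rho^3$ have smaller values of $\Phi$ when $C_0$ is large. None of them belongs to $S^k$.

*Counting facets.* Within $\Pi$, the polytope $S^k$ thus contains a ball and misses a concentric sphere, and the two radii have ratio $1+O(\rho)$. The sphere has dimension $q-2$ and lies in $S^0$. Each facet inequality holds on the ball, so it removes from the sphere at most a cap of angular radius $O(\sqrt\rho)$. These caps cover the sphere. Comparing areas, their number is $\Omega(\rho^{-(q-2)/2})$, which is at least $2^{(q-2)h}$ for large $h_0$.

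Finally, the ratio of $F(y^k)$ to the optimum is at most
$$\Big(\frac{1+b+2\rho^2}{4+b}\Big)^q<\frac14 .\qquad\square$$

For $q=3$, Euler's formula shows that $S^k$ also has at least $2^{h-1}$ vertices, whereas $D$ has one. For $q=2$ the sphere in the proof consists of two points and is harmless. Theorem 1 shows that no other construction can take its place.
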